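# Dimension-Free Coresets for Min-Sum $k$-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-sum $k$-clustering splits $n$ points of a metric space into $k$ clusters while minimizing the sum of the distances inside the clusters. A movement-based coreset moves the points onto a small subset so that the cost of every $k$-partition changes by a factor of at most $1\pm\varepsilon$. Dallal and Krauthgamer recently constructed such coresets of size $(1/\varepsilon)^{O(\mathrm{ddim})}k\log n$, where $\mathrm{ddim}$ is the doubling dimension. In high dimension this gives no compression.

We first show that no assumption on the dimension is needed. Every metric has a movement-based coreset of size $O(k\varepsilon^{-1}\log n)+k^{O(k/\varepsilon^2)}$, and both terms are optimal up to the hidden constants.

We then characterize the size needed in every ambient space, up to a polynomial change of parameters, by the number of ways in which a point can lie relative to a few landmarks. A single near-linear-time algorithm attains this bound in all spaces. The second term becomes $(k/\varepsilon)^{O(1/\varepsilon^2)}$ in Euclidean space of any dimension, which is optimal for $k\ge\varepsilon^{-3}$, and $\mathrm{poly}(k/\varepsilon)$ in planar graphs. For constant-factor preservation, the optimal size over all metrics is $\Theta(k\log n)$.

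## 1 Introduction

Min-sum clustering judges a cluster by the distances between its members and uses no centers. The input is a set $X$ of $n$ points in a metric space $(M,d)$. A $k$-partition $\mathcal P$ of $X$ has at most $k$ nonempty parts, and its cost is
$$\mathrm{cost}(\mathcal P)=\sum_{A\in\mathcal P}\ \sum_{x,y\in A}d(x,y),$$
where the inner sum is over ordered pairs. The minimum cost is denoted $\mathrm{OPT}$.

We study how far $X$ can be compressed if the costs of *all* $k$-partitions must survive. A summary with this property is valid under any side constraints on the partition, including constraints chosen after the summary was built.

**Coresets.** Dallal and Krauthgamer formalized the requirement as follows. For a map $\pi$ on $X$, write $\pi A$ for the multiset of images of $A\subseteq X$, and let $\pi\mathcal P=\{\pi A:A\in\mathcal P\}$.

**Definition 1.1 (Movement-Based Coreset [DK26]).** A set $S\subseteq X$ with a *movement rule* $\pi:X\to S$ and weights $|\pi^{-1}(s)|$ is a *movement-based $\varepsilon$-coreset* if $\mathrm{cost}(\pi\mathcal P)\in(1\pm\varepsilon)\,\mathrm{cost}(\mathcal P)$ for every $k$-partition $\mathcal P$ of $X$. Its size is $|S|$.

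We call it an $\varepsilon$-coreset for short. Dallal and Krauthgamer obtained size $(1/\varepsilon)^{O(\mathrm{ddim})}k\log n$, and proved a lower bound of $\Omega(\log n)$ on the line.

**The dimension barrier.** Their constructions move each point by an $\varepsilon$-fraction of a local scale, and count representatives by a packing bound. The exponential dependence on the dimension is inherent in this approach. In the uniform metric, their bounded-movement condition [DK26, Definition 5.1] forces $(1-\varepsilon)n$ points to stay in place. Their nearest-neighbor movement rule also fails in general: if $d(i,j)=1+(i+j)/n^2$ for distinct $i,j\in[n]$, it sends all of $X\setminus S$ to one point.

The dependence on the dimension led them to propose a weaker notion that concerns only the optimum. We show that it can be removed with Definition 1.1 intact. Points are allowed to move far, and the resulting errors cancel in every partition.

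### 1.1 Our Results

Throughout, $k\ge2$ and $0<\varepsilon<1/2$. The symbols $\varepsilon_0$ and $\alpha$ denote a sufficiently small and a sufficiently large absolute constant, respectively. All our algorithms succeed with probability at least $4/5$.

Our first result determines the coreset size for general metrics.

**Theorem 1.2 (Optimal Coresets in General Metrics).** *Every $n$-point metric has an $\varepsilon$-coreset of size*
$$O(k\varepsilon^{-1}\log n)+k^{O(k/\varepsilon^2)},$$
*which can be found in time $2^{\mathrm{poly}(k/\varepsilon)}n\log n$. Conversely, if $\varepsilon\le\varepsilon_0$ and $n\ge k^{\alpha k/\varepsilon^2}$, then some metric with at most $n$ points requires size $\Omega(k\varepsilon^{-1}\log n)+k^{\Omega(k/\varepsilon^2)}$.*

The first term is needed already on the real line. Thus, as $n$ grows, the worst-case size over all metrics matches that of the line. The geometry of the space affects only the second term, through the following quantity.

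**Definition 1.3 (Profile Number).** For $c\in M$, $r>0$ and a finite set $Z\subseteq M$ of *landmarks*, define a pseudometric on $\mathrm{Ball}(c,r)$ by
$$\Delta_{c,r,Z}(x,x')=\max_{z\in Z}\frac{|d(x,z)-d(x',z)|}{r+d(c,z)}.$$
The *profile number* $q_M(t,\varepsilon)$ is the least $q$ such that, for all $c$, $r$ and $|Z|\le t$, every finite subset of $\mathrm{Ball}(c,r)$ splits into at most $q$ sets of $\Delta_{c,r,Z}$-diameter at most $\varepsilon$.

On the ball, $d(\cdot,z)$ ranges over an interval of length at most $2r$. Hence $q_M(t,\varepsilon)\le\lceil2/\varepsilon\rceil^t$ in every space. Write $d(A,B)=\sum_{x\in A,y\in B}d(x,y)$.

**Theorem 1.4 (Profile Numbers Determine the Coreset Size).** *There is $t=\mathrm{poly}(k/\varepsilon)$ such that the following hold in every metric space $M$.*

1. *Every $n$-point input $X$ in $M$ has an $\varepsilon$-coreset of size $O(k\varepsilon^{-1}\log n)+t\cdot q_M(t,\varepsilon/\alpha)$, whose movement rule satisfies*
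$$\forall A,B\subseteq X,\qquad |d(\pi A,\pi B)-d(A,B)|\le\frac\varepsilon2\Big(d(A,B)+\frac{\mathrm{OPT}}k\Big).\tag{1}$$
*It is found in time $O(nt(|S|+\log n))$ by an algorithm that only queries distances in $X$.*
2. *Some multiset of $(2/\varepsilon)^{O(k)}$ points of $M$ has no $\varepsilon$-coreset of size less than $q_M(k-1,6\varepsilon)$.*

In particular, $M$ admits coresets of size $k^{O_\varepsilon(1)}\log n$ for every $\varepsilon$ if and only if $q_M(t,\varepsilon)$ is polynomially bounded in $t$ for every $\varepsilon$. Inequality (1) is stronger than Definition 1.1. It also controls the sums between clusters, and it preserves the cost of the most expensive cluster.

**Corollary 1.5 (Specific Spaces).** *There are $\varepsilon$-coresets of size $O(k\varepsilon^{-1}\log n)+F$, with $F$ as follows.*

| Ambient space | $F$ |
|---|---|
| Negative type, including $\ell_p$ for $1\le p\le2$, in any dimension | $(k/\varepsilon)^{O(1/\varepsilon^2)}$ |
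| $\ell_p$ for $2<p<\infty$, in any dimension | $k^{O_{p,\varepsilon}(1)}$ |
| Edge-weighted $K_h$-minor-free graphs | $(k/\varepsilon)^{O(h)}$ |
| Doubling dimension $\mathrm{ddim}\ge1$ | $\mathrm{poly}(k)\,(1/\varepsilon)^{O(\mathrm{ddim})}$ |

*If $\varepsilon\le\varepsilon_0$, $k\ge\varepsilon^{-3}$ and $n\ge k^{\alpha/\varepsilon^2}$, then the worst-case size for Euclidean inputs of at most $n$ points is $\Theta(k\varepsilon^{-1}\log n)+k^{\Theta(1/\varepsilon^2)}$.*

For doubling metrics, our bound separates $\log n$ from the dimension, while that of [DK26] has a better dependence on $k$.

Finally, the exponential dependence on $k$ in Theorem 1.2 is needed only for high accuracy.

**Theorem 1.6 (Constant-Factor Coresets).** *Every $n$-point metric has a map $\pi:X\to S\subseteq X$ with $|S|=O(k\log n)$ such that $\mathrm{cost}(\pi\mathcal P)=\Theta(\mathrm{cost}(\mathcal P))$ for every $k$-partition $\mathcal P$. It can be found in time $O(nk\log n)$. For $n\ge k^{\alpha}$, size $\Omega(k\log n)$ is necessary for every constant factor.*

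### 1.2 Related Work

The closest work is [DK26], and our scale function is a variant of its density-adaptive scale. Earlier coresets based on moving points, for $k$-median [HM04] and Max-Cut [FS05], are also exponential in the dimension. Czumaj and Sohler [CS10] gave a constant-factor min-sum coreset of size $\mathrm{poly}(k\log n)$ in general metrics, but it modifies distances and need not preserve every partition. The dimension-free partition coresets of [CSS23] concern Euclidean center-based objectives and add a coordinate to each point. Sampling preserves the optimal value of metric Max-Cut [CJK23], and approximation schemes for the min-sum optimum appear in [dlVKKR03, KLRSZ26].

Turning a metric into a dense instance by weighting its points goes back to [dlVK01, dlVKKV05]. The error there is relative to the sum of all distances, which can exceed $\mathrm{OPT}$ by an arbitrary factor.

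We use several ideas from the theory of dense graphs. These are the energy increment of Frieze and Kannan [FK99], the estimation of cuts from vertex samples [GGR98, AFKK03], and regular partitions built from similar neighborhoods [AFN07, LS07]. For $k=2$, our lower bound is analogous to the $2^{\Omega(1/\varepsilon^2)}$ bound of Conlon and Fox [CF12] for weak regularity.

We also borrow the greedy center selection of Mettu and Plaxton [MP03], the density estimation of [BCIS05], and Chen's decomposition into rings [Che09]. The count of Euclidean profiles is essentially known from the compression of inner products [AK17].

### 1.3 Technical Overview

We assign each point a scale $\rho(x)$ and one of $O(k)$ centers $c(x)$, at distance $O(\rho(x))$. The starting point is the decomposition
$$d(x,y)=\big[d(x,c(y))+d(c(x),y)-d(c(x),c(y))\big]+E(x,y).$$
The bracket involves only distances to centers, so it is easy to preserve pair by pair. By the triangle inequality, the remainder $E(x,y)$ is at most a constant times the *smaller* of $\rho(x)$ and $\rho(y)$. If each point gets mass proportional to $\sqrt{\rho(x)}$, then $E$ becomes a bounded kernel on a space of total mass $O(k)$. An additive error of $\varepsilon$ for this kernel costs only $O(\varepsilon\,\mathrm{OPT}/k)$. So all distance scales are handled by one dense problem.

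For the dense problem we sample $\mathrm{poly}(k/\varepsilon)$ landmarks, so that every subset of $X$ is imitated by a weighted set of landmarks. Points with similar distances to the landmarks are then interchangeable on average. Collapsing a whole class of such points would erase the distances inside it. We therefore cut the classes into blocks of small mass and choose a random representative in each block.

A center and a scale give rise to many classes only if some landmark lies at about that distance from the center. This happens $\mathrm{poly}(k/\varepsilon)$ times, which is why $\log n$ does not multiply the profile number.

For Theorem 1.2 we form the classes by an energy increment that tests all $k$ clusters at once. It stops after $O(k/\varepsilon^2)$ rounds.

All the lower bounds use the fact that a coreset cannot detect a permutation of points that share a representative. The hardest instance consists of the words of length $\Theta(k/\varepsilon^2)$ over $k$ letters. Each coordinate defines a slightly cheaper partition, and preserving all these partitions forces the representative to carry a constant fraction of the information in the word.

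### 1.4 Conclusions

Preserving all min-sum costs does not require low dimension. The price is that the movement rule is no longer the nearest-neighbor map, and our algorithms output it as a table. The polynomial $t$ in Theorem 1.4 has large degree, and it would be useful to make it nearly linear in $k$. We also do not know the optimal Euclidean size when $k$ is small compared with $1/\varepsilon$.

## 2 Preliminaries

### 2.1 Notation

As in [DK26], inputs may be multisets, with copies treated as distinct points at distance zero. If $\mathrm{OPT}=0$, then $X$ has at most $k$ locations and the upper bounds are trivial, so we assume $\mathrm{OPT}>0$. Logarithms are to base 2. We prove the upper bounds with error $O(\varepsilon)$; the stated forms follow by dividing $\varepsilon$ by a constant.

A *kernel* on a finite set $Y$ is a symmetric function $H:Y\times Y\to\mathbb R$. A *measure* is a nonnegative function on $Y$, and measures are compared pointwise. Write
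$$H(a,b)=\sum_{x,y}a(x)H(x,y)b(y),\qquad f(A)=\sum_{x\in A}f(x).$$
Points, sets and multisets are identified with their counting measures, so $\mathrm{cost}(A)=d(A,A)$.

### 2.2 Block Samples

**Definition 2.1 (Block Sample).** Let $\mu$ be a strictly positive measure on $Y$. An *$\eta$-block* is a set that is a singleton or has mass at most $\eta$. Given a partition of $Y$ into $\eta$-blocks, choose one point in each block independently, with probability proportional to $\mu$, and move the mass of the block there. The resulting measure is an *$\eta$-sample* of $\mu$.

Any $U\subseteq Y$ splits into at most $1+2\mu(U)/\eta$ blocks. Indeed, if blocks are filled greedily, then any two consecutive blocks have total mass more than $\eta$.

**Lemma 2.2 (Imitation by a Sample).** *Let $\mu(Y)\le K$ with $K\ge1$, let $W_1,W_2$ be kernels with values in $[-1,1]$, and let $0<\delta<1$. There is $\eta=(\delta/2K)^{O(1)}$ with the following property. Let $\zeta$ be an $\eta$-sample of $\mu$, and let $\nu$ be a second $\eta$-sample whose blocks may depend on $\zeta$. With probability at least $0.9$, for every measure $g$ with $g\le\mu$ or $g\le\nu$, there is a measure $g'\le\zeta$ such that*
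$$|W_i(a,g)-W_i(a,g')|\le\delta\qquad\text{for $i=1,2$ and all measures }a\le\mu+\nu.$$

*Proof.* Dividing all measures by $K$ and replacing $\delta$ by $\delta/K^2$, we may assume $K=1$. Let $\tau$ be a small constant times $\delta^2$, and let $\eta=\tau^7$.

Fix $W\in\{W_1,W_2\}$ and write $W(x,y)=\sum_j\sigma_j\phi_j(x)\phi_j(y)$, with the $\phi_j$ orthonormal in $L_2(\mu)$. Then $\sum_j\sigma_j^2\le1$, and for every $x$,
$$\sum_j\sigma_j^2\phi_j(x)^2=\sum_y\mu(y)W(x,y)^2\le1.$$
Split $W=F+N$, where $F$ contains the terms with $|\sigma_j|>\tau$. The vector $u(x)=(\sigma_j\phi_j(x))_{|\sigma_j|>\tau}$ has at most $\tau^{-2}$ coordinates and norm at most 1. We have $F(x,y)=u(x)^\top\Lambda u(y)$ for a diagonal matrix $\Lambda$ of norm at most $1/\tau$. In particular, $|N|\le2/\tau$.

*The part $N$.* For a measure $\omega$, let
$$Q(\omega)=\sum_{x_1,\dots,x_4}N(x_1,x_2)N(x_2,x_3)N(x_3,x_4)N(x_4,x_1)\prod_{i=1}^4\omega(x_i).$$
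This is the trace of the fourth power of the matrix $\sqrt{\omega(x)}N(x,y)\sqrt{\omega(y)}$. Hence $Q(\mu)\le\tau^2$, and $|N(a,b)|\le Q(\omega)^{1/4}\omega(Y)$ for all $a,b\le\omega$.

Take $\omega=\mu+\zeta+\nu$ and condition on $\zeta$. Write $\nu$ as a sum over its blocks and expand $Q(\omega)$ multilinearly. Suppose a term repeats no non-singleton block. By independence, its expectation is the corresponding term of $Q(2\mu+\zeta)$. Over the remaining terms, the products of the four masses sum to at most $\binom42\cdot\eta\cdot3^2$. Therefore
$$\mathbb E[Q(\omega)\mid\zeta]\le Q(2\mu+\zeta)+O(\eta/\tau^4).$$
The same argument for $\zeta$ gives $\mathbb E\,Q(\omega)\le Q(3\mu)+O(\eta/\tau^4)=O(\tau^2)$. By Markov's inequality, with probability at least $0.95$, both kernels satisfy $|N(a,b)|=O(\sqrt\tau)$ for all $a,b\le\omega$.

*The part $F$.* Let $U(x)$ be the concatenation of the vectors $u(x)$ of the two kernels. The convex set $\mathcal Z(\omega)=\{\sum_xg(x)U(x):0\le g\le\omega\}$ has support function
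$$h_\omega(v)=\sum_x\omega(x)\langle v,U(x)\rangle_+.$$
For a unit vector $v$, the quantity $h_\nu(v)$ has mean $h_\mu(v)$. Conditioned on $\zeta$, it is a sum of independent terms whose squared ranges sum to at most $4\eta$. By Hoeffding's inequality, it deviates by more than $\tau^2$ with probability at most $2\exp(-\tau^{-3}/2)$. The same holds for $h_\zeta(v)$.

The unit sphere has a $\tau^2$-net of size at most $(3/\tau^2)^{2/\tau^2}$, and these support functions are 2-Lipschitz. So with probability at least $0.95$, both $\mathcal Z(\zeta)$ and $\mathcal Z(\nu)$ are within Hausdorff distance $5\tau^2$ of $\mathcal Z(\mu)$.

Given $g$, we can thus choose $g'\le\zeta$ with $\|\sum_x(g(x)-g'(x))U(x)\|\le10\tau^2$. Then $|F(a,g)-F(a,g')|\le20\tau$ for both kernels. The total error is $O(\sqrt\tau)\le\delta$. ∎

## 3 From Metrics to Bounded Kernels

### 3.1 Scales and Rings

**Lemma 3.1 (Scales and Centers).** *In time $O(nk\log n)$, with probability at least $0.99$, one can find a number $0<\lambda\le\mathrm{OPT}/k$, a set $C\subseteq X$ of at most $24k$ centers, a map $c:X\to C$, and powers of two $m(x)\in[1,n]$, such that*
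$$\rho(x)=\lambda/m(x)^2\qquad\text{and}\qquad\mu(x)=1/m(x)$$
*satisfy the following for all $x,y\in X$ and $A,B\subseteq X$.*

- *(a) $\mu(X)\le12k$ and $d(x,c(x))\le2\rho(x)$.*
- *(b) $|X\cap\mathrm{Ball}(x,\rho(x)/4)|<2m(x)$ and $\rho(y)\le4(\rho(x)+d(x,y))$.*
- *(c) If $|A|\le|B|$, then $|B|\,\rho(A)\le8\,d(A,B)+16\lambda$.*

*Proof.* In this proof, balls are taken in $X$. Let $r_i(x)$ be the distance from $x$ to its $i$-th nearest point, counting $x$ itself. Put $s_0(x)=0$, and for $1\le j\le\log n$ fix any $s_j(x)\in[r_{2^{j-1}}(x),r_{2^j}(x)]$. These numbers are nondecreasing in $j$.

For any $\lambda>0$, let $m(x)=2^j$ for the largest $j$ with $s_j(x)\le\lambda/4^j$. Then
$$|\mathrm{Ball}(x,\rho(x))|\ge m(x)/2,\qquad|\mathrm{Ball}(x,\rho(x)/4)|<2m(x).\tag{2}$$

The second claim in (b) is trivial unless $m(y)\le m(x)/4$. In that case, (2) shows that $\mathrm{Ball}(y,\rho(y)/4)$ cannot contain $\mathrm{Ball}(x,\rho(x))$. Hence $\rho(y)/4<d(x,y)+\rho(x)$.

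By (2), every point $x$ and every nonempty set $B$ satisfy
$$d(x,B)\ge|B|\rho(x)/8\quad\text{if }|B|\ge4m(x),\qquad\mu(x)<4/|B|\quad\text{otherwise}.$$
In both cases $|B|\rho(x)\le8d(x,B)+16\lambda/|B|$, and summing over $x\in A$ gives (c). In both cases we also have $\mu(x)\le2d(x,B)/\lambda+4/|B|$. Taking $B$ to be the optimal cluster of $x$ and summing over $x$ gives
$$\mu(X)\le2\,\mathrm{OPT}/\lambda+4k.\tag{3}$$

*Choosing $\lambda$.* Farthest-first traversal [Gon85] finds, in time $O(nk)$, a radius $R$ such that $k$ balls of radius $R$ cover $X$ and some $k+1$ points are pairwise at least $R$ apart. Thus $R\le\mathrm{OPT}\le2n^2R$.

Start with $\lambda=2n^2R/k$, for which $\mu(X)\le6k$ by (3). Divide $\lambda$ by 4 as long as $\lambda>R/k$ and $\mu(X)\le6k$. Since $s_j(x)$ is nondecreasing in $j$, each division at most doubles $\mu(x)$. At the end we therefore have $\mu(X)\le12k$. Either stopping condition implies $\lambda\le\mathrm{OPT}/k$, the second one by (3).

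*Choosing centers.* Scan $X$ in nondecreasing order of $\rho$. If an existing center lies within $2\rho(x)$ of $x$, let it be $c(x)$. Otherwise make $x$ a center and put $c(x)=x$. The balls $\mathrm{Ball}(v,\rho(v))$ for $v\in C$ are disjoint.

Suppose that a point $y$ in such a ball has $\rho(y)<\rho(v)$. Then $\rho(y)\le\rho(v)/4$, so $c(y)$ is an earlier center within $\frac32\rho(v)$ of $v$, which is impossible. Hence $\mu(y)\ge\mu(v)$ throughout the ball. By (2) the ball has mass at least $1/2$, and so $|C|\le24k$.

*Running time.* Sample $\Theta(2^{-j}n\log n)$ uniform points, and let $s_j(x)$ be the $(\frac34\cdot2^j/n)$-quantile of their distances to $x$. By a Chernoff bound, all these values are valid with probability at least $0.99$. We compute them only when needed, in decreasing order of $j$, so only values with $2^j\ge m(x)$ are computed. This takes time $\sum_xO(\mu(x)n\log n)=O(nk\log n)$, which dominates the other steps. ∎

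We fix the output of Lemma 3.1 and set $K=12k$. A *ring* is a maximal set of points with the same values of $c(\cdot)$ and $\rho(\cdot)$. It lies in $\mathrm{Ball}(c,r)$, where $c$ is its center and $r=2\rho$ is its *radius*. There are $O(k\log n)$ rings.

All errors will be charged to the kernel
$$D(x,y)=d(x,y)+\rho(x)+\rho(y).$$
By (b), $D(x,y)\le5(d(x,y)+\rho(x))$. By (c) and symmetry,
$$\forall A,B\subseteq X,\qquad D(A,B)\le45\,d(A,B)+80\lambda.\tag{4}$$

### 3.2 Twin Classes

Two points $x,x'$ are *$Z$-twins* if they lie in the same ring and $\Delta_{c,r,Z}(x,x')\le2\varepsilon$, where $c$ and $r$ are the center and radius of that ring. We have $r+d(c,z)\le4\rho(x)+d(x,z)$ and $d(x,c(y))\le d(x,y)+2\rho(y)$. So if $C\subseteq Z$, then twins satisfy, for all $z\in Z$ and $y\in X$,
$$|d(x,z)-d(x',z)|\le8\varepsilon D(x,z),\qquad|d(x,c(y))-d(x',c(y))|\le16\varepsilon D(x,y).\tag{5}$$

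**Lemma 3.2 (Number of Classes).** *If $|Z|\le t$, then $X$ can be split into*
$$O(k\varepsilon^{-1}\log n)+O(kt\log(1/\varepsilon))\cdot q_M(t,\varepsilon)$$
*classes of pairwise $Z$-twins, with at most $q_M(t,\varepsilon)$ classes in each ring. This takes time $O(nt)$ per class.*

*Proof.* In each ring, greedily choose a maximal set of leaders at pairwise $\Delta$-distance more than $\varepsilon$. Attach every point to a leader within $\Delta$-distance $\varepsilon$. A set of $\Delta$-diameter at most $\varepsilon$ contains at most one leader, so there are at most $q_M(t,\varepsilon)$ leaders.

Call a ring *quiet* if every $z\in Z$ has $d(c,z)\ge2r/\varepsilon$ or $d(c,z)\le\varepsilon r/4$. In the first case, $|d(x,z)-d(x',z)|\le2r\le\varepsilon d(c,z)$. In the second case,
$$|d(x,z)-d(x',z)|\le|d(x,c)-d(x',c)|+\varepsilon r/2.$$
Slicing a quiet ring by the distance to $c$ therefore gives $\lceil2/\varepsilon\rceil$ sets of $\Delta$-diameter at most $\varepsilon$. So it has at most $\lceil2/\varepsilon\rceil$ leaders.

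The radii of the rings around one center differ by factors of at least 4. Hence each pair $(c,z)\in C\times Z$ prevents only $O(\log(1/\varepsilon))$ rings from being quiet. ∎

### 3.3 The Kernel

Define
$$L(x,y)=d(x,c(y))+d(c(x),y)-d(c(x),c(y)),\qquad E=d-L.$$
Then
$$E(x,y)=[d(x,y)-d(c(x),y)]-[d(x,c(y))-d(c(x),c(y))],$$
so $|E(x,y)|\le2d(x,c(x))$. By symmetry,
$$|E(x,y)|\le4\min\{\rho(x),\rho(y)\}\le4\lambda\,\mu(x)\mu(y).\tag{6}$$

Let $Y$ be the union of the rings of mass at least $\varepsilon/k^2$. There are at most $12k^3/\varepsilon$ such rings. On $Y$, define
$$W(x,y)=\frac{E(x,y)}{4\lambda\,\mu(x)\mu(y)}\in[-1,1].$$
For $A\subseteq X$, let $\mu_A$ be the restriction of $\mu$ to $A\cap Y$. Let $\mu_A^\pi$ be the measure obtained from $\mu_A$ by moving the mass of each $x$ to $\pi(x)$.

**Lemma 3.3 (Reduction to the Kernel).** *If $\pi$ sends every point to a $C$-twin, then for all $A,B\subseteq X$,*
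$$|d(\pi A,\pi B)-d(A,B)|\le4\lambda\,|W(\mu_A^\pi,\mu_B^\pi)-W(\mu_A,\mu_B)|+O(\varepsilon)\,(D(A,B)+\lambda).$$

*Proof.* The map $\pi$ preserves $c$, $\rho$, $\mu$ and membership in $Y$. By (5),
$$|L(\pi x,\pi y)-L(x,y)|\le32\varepsilon D(x,y).$$
The pairs in $Y\times Y$ contribute exactly $4\lambda W(\mu_A,\mu_B)$ to $E(A,B)$, and exactly $4\lambda W(\mu_A^\pi,\mu_B^\pi)$ to $E(\pi A,\pi B)$.

For the other pairs, write $j(x)=\log m(x)$ and note that
$$\min\{\rho(x),\rho(y)\}=\lambda\,\mu(x)\mu(y)\,2^{-|j(x)-j(y)|}.$$
There are at most $24k$ rings for each value of $j$, and those outside $Y$ have mass less than $\varepsilon/k^2$. Hence
$$\sum_{y\in X}\sum_{x\notin Y}\min\{\rho(x),\rho(y)\}\le\lambda\cdot12k\cdot24k\cdot\frac{\varepsilon}{k^2}\cdot3=O(\varepsilon\lambda).$$
By (6), these pairs contribute $O(\varepsilon\lambda)$ in absolute value, both before and after the movement. ∎

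## 4 Movement Coresets for Min-Sum $k$-Clustering

Both $\varepsilon$-coreset constructions end with the same step. Suppose that $X$ is split into classes, each contained in a ring. To *collapse the classes at mass $\eta$*, do the following:

- Send each class outside $Y$ to one of its members.
- Split each class inside $Y$ into $\eta$-blocks, and send each block to a uniformly random member, independently.

The number of representatives is at most the number of classes plus $2K/\eta$. Since $\mu$ is constant on rings, $\nu=\mu_X^\pi$ is an $\eta$-sample of $\mu$ on $Y$. Also $\mu_A^\pi\le\nu$ for every $A$.

### 4.1 A Landmark Coreset

**Proof of Theorem 1.4(1).** Define a second kernel on $Y$ by
$$G(x,y)=\min\Big\{1,\ \frac{\varepsilon D(x,y)}{\lambda\,\mu(x)\mu(y)}\Big\}.$$
Let $\eta$ be given by Lemma 2.2 for the kernels $W,G$ and $\delta=\varepsilon$.

*Construction.* Draw an $\eta$-sample $\zeta$ of $\mu$ on $Y$, using at most $1+2K/\eta$ blocks. Let $Z=C\cup\mathrm{supp}(\zeta)$, so that $|Z|\le\mathrm{poly}(k/\varepsilon)$. Split $X$ into classes of $Z$-twins, and collapse them at mass $\eta$. Lemmas 3.1 and 3.2 give the stated size and running time.

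*Preservation.* Assume that the conclusion of Lemma 2.2 holds. For $x\in Y$ and $z\in\mathrm{supp}(\zeta)$, inequality (5) gives
$$|E(x,z)-E(\pi x,z)|\le|d(x,z)-d(\pi x,z)|+|d(x,c(z))-d(\pi x,c(z))|\le24\varepsilon D(x,z).$$
Since $|W|\le1$, it follows that $|W(x,z)-W(\pi x,z)|\le6G(x,z)$.

Let $g\le\mu$ or $g\le\nu$, and let $g'\le\zeta$ be given by Lemma 2.2. Then for every $A\subseteq X$,
$$\begin{aligned}|W(\mu_A,g)-W(\mu_A^\pi,g)|&\le2\varepsilon+|W(\mu_A,g')-W(\mu_A^\pi,g')|\\&\le2\varepsilon+6G(\mu_A,g')\\&\le8\varepsilon+6G(\mu_A,g).\end{aligned}$$
Apply this to $A$ with $g=\mu_B$, and then to $B$ with $g=\mu_A^\pi$. As $W$ is symmetric,
$$|W(\mu_A,\mu_B)-W(\mu_A^\pi,\mu_B^\pi)|\le16\varepsilon+6G(\mu_A,\mu_B)+6G(\mu_B,\mu_A^\pi).$$
By the definition of $G$, we have $\lambda G(\mu_A,\mu_B)\le\varepsilon D(A,B)$. Since $d(x,\pi x)\le4\rho(x)$, we also have
$$\lambda G(\mu_B,\mu_A^\pi)\le\varepsilon D(\pi A,B)\le5\varepsilon D(A,B).$$
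Lemma 3.3 and (4) now give $|d(\pi A,\pi B)-d(A,B)|=O(\varepsilon)(d(A,B)+\lambda)$. This is (1), because $\lambda\le\mathrm{OPT}/k$.

Summing (1) over the parts of a $k$-partition $\mathcal P$ bounds the error by $\frac\varepsilon2(\mathrm{cost}(\mathcal P)+\mathrm{OPT})\le\varepsilon\,\mathrm{cost}(\mathcal P)$. ∎

### 4.2 Profile Numbers of Specific Spaces

We use the standard perceptron argument.

**Lemma 4.1 (Inner-Product Profiles).** *Given unit vectors $e_1,\dots,e_t$ in a Hilbert space and $\gamma>0$, the unit ball splits into at most $(2t+1)^{1/\gamma^2}$ sets, on each of which every $\langle\cdot,e_i\rangle$ varies by at most $2\gamma$.*

*Proof.* Given $u$ in the ball, start with $v=0$. While some $i$ has $|\langle u-v,e_i\rangle|>\gamma$, add $\pm\gamma e_i$ to $v$, with the sign of this inner product. Each step decreases $\|u-v\|^2$ by more than $\gamma^2$, so there are at most $1/\gamma^2$ steps. Group the vectors $u$ by the final $v$. ∎

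**Proof of the upper bounds in Corollary 1.5.** By Theorem 1.4(1), it suffices to bound $q_M(t,\varepsilon)$. Fix $c$ and $Z$, and scale so that $r=1$.

*Negative type.* By definition, $d(x,y)=\|f(x)-f(y)\|^2$ for a map $f$ into a Hilbert space. This class includes $\ell_p$ for $1\le p\le2$ [Sch38]. Taking $f(c)=0$, we have
$$d(x,z)=d(x,c)+d(c,z)-2\langle f(x),f(z)\rangle.$$
Apply Lemma 4.1 to the directions of the nonzero vectors $f(z)$, with $\gamma=\varepsilon/4$. Further slice the ball by $d(x,c)$ into intervals of length $\varepsilon/2$. On each resulting set, $d(x,z)$ varies by at most $\varepsilon/2+\varepsilon\sqrt{d(c,z)}\le\varepsilon(1+d(c,z))$. Hence
$$q_M(t,\varepsilon)\le\lceil2/\varepsilon\rceil(2t+1)^{16/\varepsilon^2}.$$

*The space $\ell_p$.* Take $c=0$ and let $\gamma>0$ be small. Obtain $\hat x$ from $x$ by rounding each nonzero coordinate toward zero to a signed integer power of $1+\gamma$.

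Put $\kappa(a,b)=|a-b|^p-|a|^p-|b|^p$. Call nonzero numbers $a,b$ *comparable* if $\gamma\le|a/b|\le1/\gamma$. For all other pairs, $|\kappa(a,b)|=O_p(\gamma)(|a|^p+|b|^p)$. Using orthonormal vectors $e_{j,a}$, indexed by a coordinate and a rounded value, define
$$\Phi(x)=\sum_j|\hat x_j|^{p/2}e_{j,\hat x_j},\qquad\Psi(z)=\sum_j\ \sum_{a\text{ comparable to }\hat z_j}\kappa(a,\hat z_j)\,|a|^{-p/2}e_{j,a}.$$
For $\|x\|_p\le1$ we have $\|\Phi(x)\|\le1$ and $\|\Psi(z)\|=O_{p,\gamma}(\|z\|_p^{p/2})$. Moreover,
$$\|x-z\|_p^p=\|\hat x\|_p^p+\|\hat z\|_p^p+\langle\Phi(x),\Psi(z)\rangle\pm O_p(\gamma)(1+\|z\|_p)^p.$$
Apply Lemma 4.1 with an accuracy depending only on $p$ and $\gamma$, and slice by $\|\hat x\|_p^p$. This gives $(2t)^{O_{p,\gamma}(1)}$ sets, on each of which $\|x-z\|_p^p$ varies by $O_p(\gamma)(1+\|z\|_p)^p$. Since $|a-b|^p\le|a^p-b^p|$ for $a,b\ge0$, it suffices to take $\gamma=\Theta_p(\varepsilon^p)$.

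*Minor-free graphs.* Karczmarz and Zheng [KZ24, Theorem 2.5 and Corollary 2.9] proved the following. In a $K_h$-minor-free graph with positive edge weights, for any vertex set $Z$ and any finite $\Theta\subseteq\mathbb R$, the vector $(\mathbf 1[d(x,z)\le\theta])_{z\in Z,\theta\in\Theta}$ takes $O((|Z|(|\Theta|+1))^{h-1})$ values as $x$ varies. Let $\Theta$ consist of a grid of spacing at most $\varepsilon$ in each interval $[d(c,z)-1,\,d(c,z)+1]$. This gives $q_M(t,\varepsilon)\le(t/\varepsilon)^{O(h)}$.

*Doubling metrics.* The ball is covered by $(1/\varepsilon)^{O(\mathrm{ddim})}$ sets of diameter at most $\varepsilon$. ∎

### 4.3 An Optimal Coreset for General Metrics

In a general metric, Theorem 1.4 gives a second term of $2^{\mathrm{poly}(k/\varepsilon)}$. To reach the optimal exponent, we require points to be twins only with respect to $C$, and refine the classes only when the kernel requires it.

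**Proof of the upper bound in Theorem 1.2.** Apply Lemma 2.2 with $\delta=\varepsilon$ to $W$ and the constant kernel 1. Draw $\zeta$ with support of size $\mathrm{poly}(k/\varepsilon)$.

Let $\mathcal N$ be the set of measures $b\le\zeta$ for which $b(z)/\zeta(z)$ is a multiple of $\varepsilon/K^2$ for every $z\in\mathrm{supp}(\zeta)$. Then $|\mathcal N|\le2^{\mathrm{poly}(k/\varepsilon)}$. Rounding $g'$ down to a member of $\mathcal N$ removes mass at most $\varepsilon/K$. So the conclusion of Lemma 2.2 also holds with $g'\in\mathcal N$ and error $3\varepsilon$.

*Refinement.* Start with the classes of $C$-twins from Lemma 3.2. For $x\in Y$, let $\overline W(x,z)$ be the $\mu$-average of $W(\cdot,z)$ over the current class of $x$. For $\mathbf b=(b_1,\dots,b_k)\in\mathcal N^k$, define
$$\psi_{\mathbf b}(x)=\max_{i\in[k]}\big(|W(x,b_i)-\overline W(x,b_i)|-\varepsilon\,b_i(Y)\big)_+.$$
Suppose that $\sum_{x\in Y}\mu(x)\psi_{\mathbf b}(x)>\varepsilon k$ for some $\mathbf b$. Label each $x$ that has $\psi_{\mathbf b}(x)>0$ by a maximizing index $i(x)$, and by the sign $s(x)$ of the corresponding difference. Split every class inside $Y$ by these labels, into at most $2k+1$ pieces, and repeat.

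We bound the number of rounds by working in $L_2(\mu\times\zeta)$. Let $\overline W'$ be the averaged function after a round. Put $T(x,z)=s(x)\,b_{i(x)}(z)/\zeta(z)$ for labeled $x$, and $T(x,z)=0$ otherwise. Let
$$V=\sum_{x\text{ labeled}}\mu(x)\,b_{i(x)}(Y),$$
so that $\|T\|^2\le V$. Since $T(\cdot,z)$ is constant on the new classes,
$$\langle\overline W'-\overline W,T\rangle=\langle W-\overline W,T\rangle=\sum_{x\in Y}\mu(x)\psi_{\mathbf b}(x)+\varepsilon V>\varepsilon(k+V).$$
By orthogonality and Cauchy–Schwarz,
$$\|\overline W'\|^2-\|\overline W\|^2=\|\overline W'-\overline W\|^2\ge\frac{\varepsilon^2(k+V)^2}{V}\ge4\varepsilon^2k.$$
Always $\|\overline W\|^2\le K^2$, so there are at most $36k/\varepsilon^2$ rounds. Each takes time $2^{\mathrm{poly}(k/\varepsilon)}n$.

*Collapse.* Collapse the final classes at mass $\eta'\le\eta$. Since $0\le\psi_{\mathbf b}\le2K$, Hoeffding's inequality gives
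$$\Pr\Big[\sum_x\nu(x)\psi_{\mathbf b}(x)>2\varepsilon k\Big]\le\exp\Big(-\frac{\varepsilon^2k^2}{2K^3\eta'}\Big).$$
For a suitable $\eta'=1/\mathrm{poly}(k/\varepsilon)$, a union bound shows that with probability at least $0.99$,
$$\forall\mathbf b\in\mathcal N^k,\qquad\sum_{x\in Y}\mu(x)\big(\psi_{\mathbf b}(x)+\psi_{\mathbf b}(\pi x)\big)\le3\varepsilon k.\tag{7}$$

*Size.* Initially $Y$ has at most $(12k^3/\varepsilon)\lceil2/\varepsilon\rceil^{24k}$ classes. Refinement multiplies this number by at most $(2k+1)^{36k/\varepsilon^2}$. The classes outside $Y$ are counted by Lemma 3.2. The total size is $O(k\varepsilon^{-1}\log n)+k^{O(k/\varepsilon^2)}$.

*Preservation.* Fix a partition $\mathcal P=\{P_1,\dots,P_k\}$, and write $a_i=\mu_{P_i}$ and $a_i^\pi=\mu_{P_i}^\pi$. Let $(g_i)$ be either the tuple $(a_i)$ or the tuple $(a_i^\pi)$. Let $b_i\in\mathcal N$ imitate $g_i$ with error $3\varepsilon$. Since $x$ and $\pi x$ lie in the same class,
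$$|W(x,b_i)-W(\pi x,b_i)|\le\psi_{\mathbf b}(x)+\psi_{\mathbf b}(\pi x)+2\varepsilon\,b_i(Y).$$
The parts are disjoint, so (7) gives
$$\sum_i|W(a_i,g_i)-W(a_i^\pi,g_i)|\le6\varepsilon k+3\varepsilon k+2\varepsilon\sum_ia_i(Y)\,b_i(Y).$$
Imitation for the constant kernel gives $a_i(Y)b_i(Y)\le a_i(Y)^2+3\varepsilon$. By Cauchy–Schwarz,
$$\lambda\,a_i(Y)^2\le\Big(\sum_{x\in P_i}\sqrt{\rho(x)}\Big)^2\le|P_i|\,\rho(P_i)\le D(P_i,P_i).$$
Adding the bounds for the two choices of $(g_i)$, we obtain
$$\lambda\sum_i|W(a_i,a_i)-W(a_i^\pi,a_i^\pi)|=O(\varepsilon)\Big(k\lambda+\sum_iD(P_i,P_i)\Big).$$
By Lemma 3.3, (4) and $k\lambda\le\mathrm{OPT}$, the cost of $\mathcal P$ changes by $O(\varepsilon)\,\mathrm{cost}(\mathcal P)$. ∎

### 4.4 A Constant-Factor Coreset

**Proof of the upper bound in Theorem 1.6.** Let $k'=12544k$. If $X$ has at most $k'$ locations, keep them all. Otherwise apply Lemma 3.1 with $k'$ in place of $k$. Allowing more clusters cannot raise the optimum, so $\lambda\le\mathrm{OPT}/k'$.

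Split every ring into $\eta$-blocks with $\eta=1/\log n$, and send each block to a uniformly random member. This gives $O(k\log n)$ representatives.

Fix $x$ and let $U_x=X\cap\mathrm{Ball}(x,\rho(x)/8)$. By Lemma 3.1(b), we have $|U_x|<2m(x)$, and $m(y)\le2m(x)$ for all $y\in U_x$. So a non-singleton block that meets $U_x$ has at most $2\eta\,m(x)$ points.

Singleton blocks send fewer than $2m(x)$ points into $U_x$. The other blocks send fewer than $2m(x)$ points in expectation. By a Chernoff bound, they send more than $12m(x)$ points with probability at most $2^{-6/\eta}=n^{-6}$. We may therefore assume that $|\pi^{-1}(U_x)|\le14m(x)$ for all $x$.

Let $x\in A\subseteq X$. If $|A|\ge28m(x)$, then at least half of $A$ is mapped outside $U_{\pi x}$, and so $d(\pi x,\pi A)\ge|A|\rho(x)/16$. Otherwise $\rho(x)<784\lambda/|A|^2$. Summing over $x\in A$ gives
$$|A|\,\rho(A)\le16\,\mathrm{cost}(\pi A)+784\lambda.$$
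Since $d(x,\pi x)\le4\rho(x)$, we also have $|\mathrm{cost}(\pi A)-\mathrm{cost}(A)|\le8|A|\rho(A)$. Together with Lemma 3.1(c), this yields
$$\mathrm{cost}(A)\le129\,\mathrm{cost}(\pi A)+6272\lambda,\qquad\mathrm{cost}(\pi A)\le65\,\mathrm{cost}(A)+128\lambda.$$
Sum over the parts of $\mathcal P$ and use $6272k\lambda\le\mathrm{cost}(\mathcal P)/2$. We get $\mathrm{cost}(\mathcal P)/258\le\mathrm{cost}(\pi\mathcal P)\le66\,\mathrm{cost}(\mathcal P)$. ∎

## 5 Lower Bounds

Let $\pi$ be the movement rule of an $\varepsilon$-coreset, and let $\sigma$ be a permutation of $X$ with $\pi\circ\sigma=\pi$. Then $\mathcal P$ and $\sigma\mathcal P$ have the same image under $\pi$, so
$$|\mathrm{cost}(\sigma\mathcal P)-\mathrm{cost}(\mathcal P)|\le\varepsilon\big(\mathrm{cost}(\sigma\mathcal P)+\mathrm{cost}(\mathcal P)\big).\tag{8}$$
We use no other property of the coreset. The lower bounds therefore hold even if the representatives lie in a different metric space.

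### 5.1 The Logarithmic Term

The following construction extends the one in [DK26] for $k=2$ and constant $\varepsilon$.

**Proposition 5.1 (Lower Bound on the Line).** *If $\varepsilon\le1/8$ and $n\ge(k/\varepsilon)^\alpha$, then some multiset of at most $n$ real numbers requires $\varepsilon$-coresets of size $\Omega(k\varepsilon^{-1}\log n)$.*

*Proof.* Let $w=\lfloor n/k\rfloor$. For $1\le i\le k/2$, take $w$ copies of $3i$. Add one *light* point at $3i+(1+8\varepsilon)^{-j}$ for every integer $j\ge0$ with $(1+8\varepsilon)^{-j}\ge w^{-1/2}$. Each $i$ has $J=\Theta(\varepsilon^{-1}\log n)$ light points. The assumption on $n$ gives $kJ^2\le2\varepsilon\sqrt w$, and there are at most $n$ points in total.

Suppose that two light points $x,x'$ share a representative. We can name them so that $x$ belongs to group $i$ and $|x'-3i|\ge(1+8\varepsilon)|x-3i|$.

Form $\mathcal P$ by giving each group one cluster for its copies and one for its light points, and then moving $x$ to the cluster of the copies of $3i$. Then
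$$\mathrm{cost}(\mathcal P)\le2w|x-3i|+kJ^2\le(1+\varepsilon)\,2w|x-3i|.$$
After exchanging $x$ and $x'$, the cost is at least $(1+8\varepsilon)\,2w|x-3i|$. This contradicts (8), because $(1-\varepsilon)(1+8\varepsilon)>(1+\varepsilon)^2$. So all light points have distinct representatives. ∎

If costs are only preserved within a constant factor $\beta\ge1$ in both directions, then $\mathrm{cost}(\sigma\mathcal P)\le\beta^2\,\mathrm{cost}(\mathcal P)$. The same proof, with $2\beta^2$ in place of $1+8\varepsilon$ and with $kJ^2\le\sqrt w$, gives the lower bound in Theorem 1.6.

### 5.2 Profile Numbers and Euclidean Space

**Lemma 5.2 (Separated Profiles).** *Let $|Z|\le k-1$, and let $U\subseteq\mathrm{Ball}(c,r)$ be a finite set whose pairwise $\Delta_{c,r,Z}$-distances exceed $3\varepsilon$. Then some multiset of $O(k|U|^2/\varepsilon)$ points of $M$ requires $\varepsilon$-coresets of size at least $|U|$.*

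*Proof.* Take $U$ together with $w=\lceil2|U|^2/\varepsilon\rceil$ copies of each $z\in Z$. Suppose that distinct $x,x'\in U$ share a representative. Fix $z\in Z$ and put $R=r+d(c,z)$.

Let $\mathcal P$ have one cluster for the copies of each landmark and one cluster for $U\setminus\{x\}$, and put $x$ with the copies of $z$. Let $\sigma$ exchange $x$ and $x'$. Then
$$\mathrm{cost}(\mathcal P)=2w\,d(x,z)+e,\qquad\mathrm{cost}(\sigma\mathcal P)=2w\,d(x',z)+e',$$
where $0\le e,e'\le2r|U|^2\le\varepsilon wR$. Both costs are at most $(2+\varepsilon)wR$. By (8),
$$2w\,|d(x,z)-d(x',z)|\le(5+2\varepsilon)\,\varepsilon wR\le6\varepsilon wR.$$
This holds for every $z\in Z$, so $\Delta_{c,r,Z}(x,x')\le3\varepsilon$, a contradiction. ∎

**Proof of Theorem 1.4(2).** Choose $c,r,Z$ and a finite set that attain $q_M(k-1,6\varepsilon)$. Let $U$ be a maximal subset whose pairwise $\Delta$-distances exceed $3\varepsilon$. The $\Delta$-balls of radius $3\varepsilon$ around $U$ cover the set, so
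$$q_M(k-1,6\varepsilon)\le|U|\le q_M(k-1,3\varepsilon)\le\lceil2/\varepsilon\rceil^k.$$
Now apply Lemma 5.2. ∎

**Proof of the lower bound in Corollary 1.5.** Let $c=0$, $r=1$ and $Z=\{e_1,\dots,e_{k-1}\}\subseteq\mathbb R^{k-1}$. Put $s=\lfloor1/(100\varepsilon^2)\rfloor$. Let $U$ consist of the vectors with $s$ coordinates equal to $1/\sqrt s$ and all others zero.

For two distinct points of $U$, the distances to some $e_i$ differ by
$$\sqrt2-\sqrt{2-2/\sqrt s}\ \ge\ 1/\sqrt{2s}\ >\ 6\varepsilon.$$
Hence Lemma 5.2 applies. For $k\ge\varepsilon^{-3}$ we have $k^{s/3}\le\binom{k-1}{s}\le k^s$. So an input of $k^{O(1/\varepsilon^2)}$ points requires size $k^{\Omega(1/\varepsilon^2)}$. The logarithmic term comes from Proposition 5.1. ∎

### 5.3 General Metrics

**Proposition 5.3 (Exponential Lower Bound).** *If $\varepsilon\le\varepsilon_0$, then some metric with $k^{\Theta(k/\varepsilon^2)}$ points, whose nonzero distances are all 1 or 2, requires $\varepsilon$-coresets of size $k^{\Omega(k/\varepsilon^2)}$.*

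*Proof.* Let $\ell=\lfloor k/(200\varepsilon)^2\rfloor\ge k$, and let $X=\mathbb Z_k^\ell$ and $n=k^\ell$. Let $\theta$ be a most likely value of $\mathrm{Bin}(\ell-1,1/k)$, and let $p$ be its probability. By Chebyshev's inequality, at most $5\sqrt{\ell/k}$ values carry probability at least $3/4$. Hence
$$p\ge0.15\sqrt{k/\ell}\ge30\varepsilon.$$

Let $\mathrm{ag}(x,y)$ be the number of coordinates in which $x$ and $y$ agree. Define
$$H(x,y)=\mathbf 1[\mathrm{ag}(x,y)>\theta],\qquad d(x,y)=2-H(x,y)-\mathbf 1[x=y].$$
Distinct points are at distance 1 or 2, so $d$ is a metric. For a partition into $k$ equal parts,
$$\mathrm{cost}(\mathcal P)=2n^2/k-n-\sum_{A\in\mathcal P}H(A,A).\tag{9}$$

*The spectrum of $H$.* Since $H$ depends only on $x-y$, each character $\chi$ of $\mathbb Z_k^\ell$ is an eigenvector of $H/n$, with eigenvalue $\beta_\chi=\mathbb E_u[H(0,u)\chi(u)]$.

Suppose that $\chi$ is nontrivial in coordinate $j$, and fix the other coordinates of $u$. The average over $u_j$ vanishes unless exactly $\theta$ of those coordinates are zero, in which case it has modulus $1/k$. So $\beta_\chi\le p/k$, with equality if $\chi$ depends only on coordinate $j$.

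Let $\beta_0$ be the eigenvalue of the trivial character. By Parseval's identity, every $f:X\to[0,1]$ with mean $1/k$ satisfies
$$\frac{H(f,f)}{n^2}\le\frac{\beta_0}{k^2}+\frac pk\Big(\mathbb Ef^2-\frac1{k^2}\Big),\tag{10}$$
with equality if $f$ depends on only one coordinate.

*A small coreset cannot predict every coordinate.* Suppose that an $\varepsilon$-coreset has $|S|\le k^{\ell/25}$. For $s\in S$, let $y^s$ be the word formed by a most frequent letter of $\pi^{-1}(s)$ in each coordinate. Put $\bar a=\mathbb E_x\,\mathrm{ag}(x,y^{\pi x})$. By Jensen's inequality and $\sqrt k-1\le\sqrt k\ln\sqrt k$,
$$k^{\bar a/2}\le\sum_{s\in S}\mathbb E_x\,k^{\mathrm{ag}(x,y^s)/2}=|S|\Big(1+\frac{\sqrt k-1}k\Big)^\ell\le|S|\,k^{\ell/(2\sqrt k)}.$$
Therefore $\bar a/\ell\le1/\sqrt2+2/25<0.8$. Fix a coordinate $j$ with $\Pr_x[x_j=y_j^{\pi x}]\le0.8$.

For $a\in\mathbb Z_k$, let $f_a(x)=\mathbf 1[x_j=a]$. Let $g_a(x)$ be the average of $f_a$ over the fiber $\pi^{-1}(\pi x)$. Then $\sum_a\mathbb Ef_a^2=1$, whereas $\sum_a\mathbb Eg_a^2\le\mathbb E\max_ag_a\le0.8$. By (10),
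$$\sum_aH(f_a,f_a)-\sum_aH(g_a,g_a)\ge0.2\,pn^2/k\ge6\varepsilon n^2/k.\tag{11}$$

*Permuting the fibers.* Let $\mathcal P$ partition $X$ by coordinate $j$. Let $\sigma$ permute each fiber of $\pi$ uniformly at random, independently.

Points $x,y$ in different fibers lie in a common part of $\sigma\mathcal P$ with probability $\sum_ag_a(x)g_a(y)$. For distinct points in the same fiber this sum is an upper bound, since their labels are drawn without replacement. The diagonal contributes at most $n$. As $H\ge0$,
$$\mathbb E\sum_{A\in\sigma\mathcal P}H(A,A)\le\sum_aH(g_a,g_a)+n.$$
By (9) and (11), some $\sigma$ satisfies $\mathrm{cost}(\sigma\mathcal P)-\mathrm{cost}(\mathcal P)\ge6\varepsilon n^2/k-n$. By (8) and (9), this difference is at most $4\varepsilon n^2/k$. Hence $2\varepsilon\le k^{1-\ell}$, which is false for $\varepsilon\le\varepsilon_0$. ∎

Taking the harder of the two instances from Propositions 5.1 and 5.3 completes the proof of Theorem 1.2.

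## 6 AI Disclosure

The results, proofs and text of this paper were produced by an AI system (Claude, by Anthropic). They have not been reviewed by a human referee.
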